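# Persistent Monitoring of Mobile Targets in One Dimension via a Fixed Time Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Hall, Andersson and Cassandras that persistent monitoring of mobile targets on a line admits an optimal control made of finitely many full-speed and target-tracking phases. The mission time is divided into equal cells, so short that an agent can sense at most one target in each. Within a cell, the best motion is the projection of that target onto the interval of positions available to the agent. The theorem then follows by minimizing a continuous function over finitely many polytopes. We also show that the number of cells is best possible, which corrects a factor of two in the original count.

## I. Introduction

Persistent monitoring asks how a few mobile sensors should share their time among locations that become more uncertain while left unobserved. The unknown is a control function, and the cost is neither convex nor smooth. It is therefore useful to know that an optimal control exists and has a finite description.

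This paper concerns finitely many targets on a line, with the flow model of uncertainty used by Cassandras, Lin and Ding [1]. For static targets, Zhou et al. [2] derived a parametric form of the optimal control by Hamiltonian analysis. Pinto et al. [3, Prop. 2], who consider static targets and an estimation cost, gave a direct argument. They split a trajectory into visits and improve each visit by approaching the target at full speed, staying on it, and leaving as late as possible.

The closest work is that of Hall, Andersson and Cassandras [4], whose Theorem 1 establishes a parametric optimal control for mobile targets. Their proof constructs the improved visit from interception times, distinguishing whether the target can be reached. It then extracts a visiting sequence and switching times from an arbitrary trajectory. Finally, it passes to a limit in these data, using a continuity estimate for controls whose switching times vary.

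Our contribution is a proof in which the partition of time is the same for all agents and all trajectories. No visiting sequence has to be extracted, and no limit of switching times or of controls is taken. The improved motion is given by one formula, from which its feasibility, its closeness to the target, and its continuity in the parameters can be read off. The idea of moving closer to the only sensed target while keeping the endpoints is from [3], [4]. The envelopes in our formula are the classical extremal Lipschitz extensions [5]. We are not aware of an earlier use of a fixed grid as an exact reduction of this problem. The proof uses no result of [1]–[4].

Sec. II recalls the model, and Sec. III proves the theorem. Sec. IV, which the proof does not need, compares the parameterizations and shows that the number of cells is sharp. Sec. V concludes.

## II. Problem Formulation

The model is that of [4]. Agents $j=1,\dots,N$ move on $\mathbb R$ during $[0,T]$ according to $\dot s_j=u_j$, with given $s_j(0)$ and measurable $u_j:[0,T]\to[-1,1]$. Thus a *trajectory* $s=(s_1,\dots,s_N)$ is a tuple of 1-Lipschitz functions with prescribed initial values. Statements about derivatives are understood almost everywhere.

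Target $i\in\mathcal T=\{1,\dots,M\}$ follows a given path $\vartheta_i$. With sensing ranges $r_j>0$, the individual and joint monitoring functions are

$$
p_{ij}(t)=\max\Big\{0,\,1-\frac{|\vartheta_i(t)-s_j(t)|}{r_j}\Big\},\qquad P_i=1-\prod_{j=1}^N(1-p_{ij}).
$$

Agent $j$ *senses* target $i$ when $p_{ij}>0$. Given $B_i>A_i>0$, put $g_i=A_i-B_iP_i$. The uncertainty $R_i\ge0$ has a given initial value and is the absolutely continuous solution of

$$
\dot R_i=\begin{cases}0,&\text{if }R_i=0\text{ and }g_i<0,\\ g_i,&\text{otherwise.}\end{cases}\tag{1}
$$

Explicitly, it is the usual reflection [6], $R_i(t)=X_i(t)-\min\{0,\min_{[0,t]}X_i\}$, of $X_i(t)=R_i(0)+\int_0^tg_i$. The optimal control problem (OCP) is

$$
\underset{s}{\text{minimize}}\quad J(s)=\frac1T\int_0^T\sum_{i\in\mathcal T}R_i(t)\,dt.\tag{2}
$$

We also recall the parametric controls of [4] with $n$ *blocks*. A point of the parameter space $\mathcal Y_n$ specifies, for each agent $j$ and each $\ell=1,\dots,n$, a target $i_\ell$, three times $\check t_\ell,\hat t_\ell,\bar t_\ell$, and a position $x_\ell$. These satisfy

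$$
\bar t_{\ell-1}\le\check t_\ell\le\hat t_\ell\le\bar t_\ell,\qquad |x_\ell-x_0|\le\bar t_\ell,
$$

where $\bar t_0=0$, $\bar t_n=T$, $x_0=s_j(0)$, and the index $j$ is suppressed. The map $H$ assigns to this point the control

$$
u_j(t)=\begin{cases}
\operatorname{sgn}\big(\vartheta_{i_\ell}(\bar t_{\ell-1})-x_{\ell-1}\big),&t\in[\bar t_{\ell-1},\check t_\ell),\\
\dot\vartheta_{i_\ell}(t),&t\in[\check t_\ell,\hat t_\ell),\\
\operatorname{sgn}\big(x_\ell-\vartheta_{i_\ell}(\bar t_\ell)\big),&t\in[\hat t_\ell,\bar t_\ell),
\end{cases}\tag{3}
$$

with $\operatorname{sgn}0=0$.

## III. Optimal Control Characterization

We prove one lemma about the cost and one about the motion between two prescribed positions. Theorem 1 combines them on a fixed grid. The hypotheses are those of [4], where $\Delta$ is written $\Delta^{\min}$.

**Assumption 1.** (i) Every $\vartheta_i$ is 1-Lipschitz. (ii) There is $\Delta>0$ such that $|\vartheta_i(t)-\vartheta_k(t)|\ge2\max_jr_j+\Delta$ for all $i\ne k$ and all $t$.

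The monotonicity and continuity of the cost, both used without proof in [4], follow from a single inequality.

**Lemma 1.** *Let $\varepsilon\ge0$, and let $s,s'$ be trajectories whose monitoring functions satisfy $p'_{ij}(t)\ge p_{ij}(t)-\varepsilon$ for all $i,j,t$. Then*

$$
J(s')\le J(s)+\varepsilon NT\sum_iB_i.
$$

*In particular, $J$ is continuous in the uniform norm.*

*Proof.* Since $P_i$ is nondecreasing and 1-Lipschitz in each $p_{ij}$, we have $g_i'\le g_i+\varepsilon NB_i$. By (1), $\dot R_i\ge g_i$ always, and $\dot R_i'=g_i'$ wherever $R_i'>R_i$. So $R_i'-R_i$ starts at zero and has derivative at most $\varepsilon NB_i$ wherever it is positive. It therefore never exceeds $\varepsilon NB_iT$, which gives the inequality. Continuity follows because $p_{ij}$ is Lipschitz in $s_j$. ∎

Now consider an agent that must be at $a$ at time $t_0$ and at $b$ at time $t_1>t_0$, where $|a-b|\le t_1-t_0$. At time $t$ it is within $t-t_0$ of $a$ and within $t_1-t$ of $b$. Hence it lies in the nonempty interval $[L(t),U(t)]$, where

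$$
\begin{aligned}
L(t)&=\max\{a-(t-t_0),\ b-(t_1-t)\},\\
U(t)&=\min\{a+(t-t_0),\ b+(t_1-t)\}.
\end{aligned}
$$

The point of this interval nearest to a target $\vartheta(t)$ is

$$
\sigma(t)=\max\big\{L(t),\,\min\{\vartheta(t),U(t)\}\big\}.\tag{4}
$$

**Lemma 2.** *If $\vartheta$ is 1-Lipschitz, then the following hold.*

*(i) The path $\sigma$ is 1-Lipschitz and joins $a$ to $b$. At every time it is at least as close to $\vartheta$ as any other such path.*

*(ii) On three consecutive, possibly empty, intervals that partition $[t_0,t_1]$, the velocity $\dot\sigma$ equals $\operatorname{sgn}(\vartheta(t_0)-a)$, then $\dot\vartheta$, then $\operatorname{sgn}(b-\vartheta(t_1))$.*

*Proof.* (i) Maxima and minima of 1-Lipschitz functions are 1-Lipschitz. The interval $[L,U]$ is $\{a\}$ at $t_0$ and $\{b\}$ at $t_1$, and every competing path stays in it.

(ii) We have $|\vartheta-\sigma|=\max\{0,L-\vartheta,\vartheta-U\}=\max\{0,\alpha,\beta\}$, where

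$$
\alpha(t)=|\vartheta(t)-a|-(t-t_0),\qquad \beta(t)=|\vartheta(t)-b|-(t_1-t).
$$

As $\vartheta$ is 1-Lipschitz, $\alpha$ is nonincreasing and $\beta$ is nondecreasing. Thus $E=\{\alpha>0,\ \alpha\ge\beta\}$ is an initial interval of $[t_0,t_1]$, and $F=\{\beta>0,\ \beta>\alpha\}$ is a final interval disjoint from $E$. Outside $E\cup F$ we have $\sigma=\vartheta$.

On $E$, the function $\vartheta-a$ does not vanish, so it keeps its initial sign. There $\sigma(t)$ is within $t-t_0$ of $a$ and is closer to $\vartheta(t)$ than $a$ is by exactly $t-t_0$. This forces $\sigma(t)=a+\operatorname{sgn}(\vartheta(t_0)-a)(t-t_0)$. Symmetrically, $\sigma(t)=b+\operatorname{sgn}(\vartheta(t_1)-b)(t_1-t)$ on $F$. ∎

In other words, the velocity of (4) is one block of (3). It remains to use one such block in each cell of a fine enough grid.

**Theorem 1.** *Let Assumption 1 hold, and let $n\ge2T/\Delta$ be an integer. Then the OCP (2) has an optimal control $u^*$, and $u^*=H(\pi^*)$ for some $\pi^*\in\mathcal Y_n$.*

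*Proof.* Fix $\bar t_\ell=\ell T/n$, and call the intervals $[\bar t_{\ell-1},\bar t_\ell]$ *cells*. A *plan* $\kappa$ gives each agent $j$ target labels $i_1,\dots,i_n$ and positions $x_1,\dots,x_n$ with $|x_\ell-x_{\ell-1}|\le T/n$, where $x_0=s_j(0)$. Let $\sigma^\kappa$ be the trajectory obtained by applying (4) to each agent in each cell, with $a=x_{\ell-1}$, $b=x_\ell$ and $\vartheta=\vartheta_{i_\ell}$.

The set $\mathcal K$ of plans consists of finitely many copies of a nonempty compact polytope, one for each choice of labels. By (4), moving the positions by at most $\varepsilon$ moves each path $\sigma_j^\kappa$ by at most $\varepsilon$. So $\kappa\mapsto J(\sigma^\kappa)$ is continuous by Lemma 1, and it has a minimizer $\kappa^*$.

Let $s$ be any trajectory. Along $s$, an agent senses at most one target per cell. Indeed, if agent $j$ sensed $i$ at time $t$ and $k\ne i$ at time $t'$ in the same cell, then

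$$
|\vartheta_i(t)-\vartheta_k(t)|\le|\vartheta_i(t)-s_j(t)|+|s_j(t')-\vartheta_k(t')|+2|t-t'|<2r_j+\Delta,
$$

contrary to Assumption 1.

Define a plan $\kappa$ by taking $x_\ell=s_j(\bar t_\ell)$ and letting $i_\ell$ be the target that agent $j$ senses in cell $\ell$, or any target if there is none. Replacing $s$ by $\sigma^\kappa$ decreases no $p_{ij}(t)$. For $i=i_\ell$ this is Lemma 2(i), and for every other target $p_{ij}$ was zero throughout the cell. Lemma 1 with $\varepsilon=0$ gives

$$
J(\sigma^{\kappa^*})\le J(\sigma^\kappa)\le J(s).
$$

Hence $u^*=\dot\sigma^{\kappa^*}$ is optimal. By Lemma 2(ii) it has the form (3), and its positions satisfy $|x_\ell-x_0|\le\ell T/n=\bar t_\ell$. Thus $u^*\in H(\mathcal Y_n)$. ∎

## IV. Parametric Reformulation

The proof reduces the OCP exactly to the minimization of $J(\sigma^\kappa)$ over $\mathcal K$. We now compare this reduction with that of [4].

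**Comparison of the parameterizations.** For $n=\lceil2T/\Delta\rceil$, a plan has $2Nn\le4N\lceil T/\Delta\rceil$ entries. Every control can therefore be replaced, at no greater cost, by one described by fewer than the $5N\lceil T/\Delta\rceil$ parameters stated in [4, Lemma 2].

The proof in [4] relies on a continuous map from a compact parameter space to controls. On $\mathcal Y_n$, the map $H$ can jump where the argument of a sign in (3) vanishes. Our proof needs no continuity of controls, but $\kappa\mapsto\dot\sigma^\kappa$ is in fact continuous into $L^1$. So the assertion of [4, Lemma 3] also holds, with $\mathcal K$ as the parameter space.

To see this, let $\kappa_m\to\kappa$, where we may assume that the labels are constant. At each time, (4) selects one of five functions: the target path or one of four lines. Their derivatives do not depend on the positions. For fixed $t$ and large $m$, a choice that gives the value of (4) for $\kappa_m$ also gives it for $\kappa$. Lipschitz functions have equal derivatives almost everywhere on the set where they coincide. Hence, for almost every $t$, we eventually have $\dot\sigma^{\kappa_m}(t)=\dot\sigma^\kappa(t)$, and dominated convergence applies.

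**The number of blocks.** The proof of [4, Lemma 2] allots $\lceil T/\Delta\rceil$ blocks to each agent. However, an agent and a target can approach each other at relative speed two, and that number is too small in general. The next result shows that Theorem 1 covers every $n$ for which its conclusion can be guaranteed.

**Proposition 1.** *Let $T,\Delta>0$, and let $n$ be an integer with $1\le n<2T/\Delta$. There is an instance with one agent that satisfies Assumption 1 and has no optimal control in $H(\mathcal Y_n)$.*

*Proof.* Take $M=n+1$ targets and put $\tau_i=(i-1)\Delta/2$, so that $\tau_M<T$. For small $\varepsilon\in(0,1/(M+1))$, set

$$
s(0)=0,\quad r=\varepsilon^3,\quad R_i(0)=1,\quad A_i=\varepsilon,\quad B_i=\varepsilon+1/\varepsilon,
$$

$$
\vartheta_i(t)=(i-1)(\Delta+2r)-(1-i\varepsilon)t.
$$

Assumption 1 holds. The constants in $O(\varepsilon)$ below depend only on $T$, $\Delta$ and $n$.

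Suppose the agent follows each target in turn until its uncertainty vanishes, and then moves to the next at velocity $1$. Each stay lasts $O(\varepsilon)$, and each transfer lasts $\Delta/2+O(\varepsilon)$. So $R_i$ reaches zero by time $\tau_i+O(\varepsilon)$. It is at most $1+\varepsilon T$ before then and at most $\varepsilon T$ afterwards. This trajectory has

$$
TJ\le\sum_i\tau_i+O(\varepsilon).\tag{5}
$$

Now take any control in $H(\mathcal Y_n)$. Relative speeds are at most two, so target $i$ is not sensed before $\tau_i$, and $\int_0^TR_i\ge\tau_i$. Moreover, some target $k$ is not among the $n$ labels. On each of the $3n$ intervals in (3), the agent's velocity is constant and differs from $\dot\vartheta_k$ by at least $\varepsilon$. Target $k$ is therefore sensed for a total time of at most $3n\cdot2r/\varepsilon=6n\varepsilon^2$. It follows that $R_k\ge1-6n\varepsilon^2B_k=1-O(\varepsilon)$ throughout $[0,T]$, and so

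$$
TJ\ge\sum_i\tau_i+(T-\tau_M)-O(\varepsilon).
$$

For small $\varepsilon$ this exceeds the bound (5). ∎

## V. Conclusion and Future Work

A fixed time grid and a projection onto an interval suffice to obtain an optimal control of the form found in [4]. The argument uses $\lceil2T/\Delta\rceil$ blocks per agent, and no smaller number works for all instances.

Separation of the targets enters only in showing that an agent senses at most one of them per cell. A natural next question is which weaker conditions on the targets still allow a finite description when several can be sensed at once.
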